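# A NOTE ON SOLUTIONS THAT THE AUGMENTED LAGRANGE EMBEDDING CANNOT REACH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouza-Allende and Guddat proved that the Augmented Lagrangian embedding of an equality constrained program is JJT-regular for almost every parameter. We show that this cannot be improved to the existence of a path that leads to a solution. Let $S$ be a compact connected manifold of local minimizers of a smooth program, isolated among the KKT points and satisfying LICQ. If its Euler characteristic $\chi(S)$ is not zero, then for every parameter some component of the critical set approaches $S$. If $\chi(S)=0$ and $S$ has codimension at least two in the feasible set, there is a $C^\infty$ objective function for which, for almost every parameter, no component does. As a consequence, we obtain a $C^\infty$ program on the unit sphere of $\mathbb R^5$ whose path converges to a global *maximizer* from almost every starting point, whatever the other parameters are.

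**Keywords:** Augmented Lagrangian embedding, JJT-regularity, path-following, Euler characteristic, probability-one homotopy.

**AMS Subject Classification:** 90C31, 65H20.

## 1. INTRODUCTION

We deal with the program

$$(P)\qquad \min f(x)\quad\text{s.t. } x\in M=\{x\in\mathbb R^n: h(x)=0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$ unless stated otherwise.

An embedding method replaces $P$ by a family $P(t)$ and traces a curve of generalized critical points from $t=0$ towards $t=1$. The local structure of these curves is known when the family is regular in the sense of Jongen, Jonker and Twilt [12]. When a curve does not lead to $t=1$, one tries to jump to another connected component, see [10].

Dentcheva, Gollmer, Guddat and Rückmann [7] introduced an embedding that models the Augmented Lagrangian method. Bouza-Allende and Guddat [3] proved that it is JJT-regular for almost every parameter and for generic problems. A regular variant for inequality constraints was given in [4]. In [3] they also ask whether a solution can be expected when singular points appear, and they give an example in which it is found.

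The available theory suggests an optimistic answer. By a theorem of Fiacco and McCormick [8], a compact isolated set of local minimizers is approached by local minimizers of the penalized problems. Under boundedness assumptions, probability-one homotopies reach a stationary point from almost every start, see [6] and [17]. Smooth convex programs can have oscillating central paths and Tikhonov paths of infinite length, see [2] and [9], but these paths still approach the solution set.

We show that the minimizers of Fiacco and McCormick need not be joined by any curve. For a compact connected manifold $S$ of minimizers, isolated among the KKT points, with LICQ and of codimension at least two in $M$, we find exactly when a connection is guaranteed.

- If $\chi(S)\ne0$, some component of the critical set approaches $S$ for every parameter (Theorem 1).
- If $\chi(S)=0$ and $S$ is nondegenerate, then $f$ can be changed arbitrarily close to $S$, keeping all KKT points and their values, so that for almost every parameter no component approaches $S$ (Theorem 2). Finitely many jumps are then of no use.

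We apply the second result to an eigenvalue problem in odd dimension $n\geq5$. After the change, the path converges to a global maximizer from almost every starting point (Theorem 3). The changed objective function is degenerate along $S$, and failure with probability one is impossible in the presence of a nondegenerate minimizer. With probability arbitrarily close to one, however, the path ends at nearly maximal values on an open set of problems.

Theorem 1 is a standard degree argument, and the dichotomy is reminiscent of O'Neill's theorem on essential sets of fixed points [15]. The situation here is different, because $S$ is approached by critical points even when its index is zero. Only their connection can be destroyed, and this has to be done without creating KKT points. We do so by composing twist maps, using the almost additivity of rotation angles familiar from Ruelle's work [16]. To our knowledge, Theorems 2 and 3 are new.

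Section 2 collects the definitions and tools, and Section 3 describes the embedding. Section 4 presents two examples. The theorems are proved in Section 5.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

We write $T_x=\ker Dh(x)$, also for infeasible $x$. LICQ holds at $x$ if $Dh(x)$ has rank $m$. Under LICQ, the KKT points of $P$ are the critical points of $f|_M$. For a submanifold $S\subset M$ on which LICQ holds and for $\theta\in S$, we denote by $N_\theta$ the orthogonal complement of $T_\theta S$ in $T_\theta$. The *codimension* of $S$ is $\dim N_\theta$.

**Definition 1:** A *solution manifold* of $P$ is a compact connected smooth submanifold $S\subset M$ without boundary such that:

- LICQ holds on $S$, and $f$ has a constant value $f^*$ on $S$;
- near $S$, every point of $M\setminus S$ satisfies $f>f^*$ and is not a KKT point.

It is *nondegenerate* if the Hessian of $f|_M$ is positive definite on $N_\theta$ for all $\theta\in S$.

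We use the following two classical results.

**Lemma 1** (Parametric Sard's Lemma, cf. [11]). *Let $\Phi:\mathbb R^a\times\mathbb R^b\to\mathbb R^r$ be of class $C^k$, $k>\max\{0,a-r\}$. If $0$ is a regular value of $\Phi$, then it is a regular value of $\Phi(\cdot,z)$ for almost every $z$.*

By local trivialization, the lemma also applies to families of sections of a vector bundle.

**Lemma 2** (Continuation). *Let $\Omega\subset\mathbb R^a$ be open and bounded. Let $H_\varepsilon:\overline\Omega\to\mathbb R^a$, $0\le\varepsilon\le\varepsilon_0$, be a homotopy without zeros on $\partial\Omega$, and let $\deg(H_0,\Omega)\ne0$. Then there is a connected set of zeros in $\Omega\times(0,\varepsilon_0]$ whose closure meets $\Omega\times\{0\}$.*

This is the Leray–Schauder theorem [13] combined with the boundary bumping theorem [14, Ch. V].

We also use two theorems of Hopf, see [11]. First, on a compact manifold, the indices of a vector field with isolated zeros that points outwards at the boundary add up to the Euler characteristic. Second, a map of degree zero from a sphere to itself extends to the ball. In particular, a compact connected manifold without boundary and with $\chi=0$ carries a vector field without zeros.

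## 3. THE EMBEDDING FOR THE MULTIPLIERS METHOD

A *parameter* is a triple $p=(A,x_0,\lambda_0)$ with $A$ symmetric and positive definite. Put $d(x)=(x-x_0)^TA(x-x_0)$. For $0\le t<1$, the embedding of [3, Section 5] has the objective function

$$t\Big[f(x)-\lambda^Th(x)+\Big(\frac t{1-t}\Big)^2\|h(x)\|^2\Big]+(1-t)\big[d(x)-\|\lambda-\lambda_0\|^2\big].\tag{2}$$

The set $\Sigma_{gc}$ of generalized critical (g.c.) points consists of the triples $(x,\lambda,t)$ at which the gradient of (2) with respect to $(x,\lambda)$ vanishes. JJT-regularity means here that every g.c. point is nondegenerate (Type 1) or a quadratic turning point (Type 3). By [3, Corollary 5.2], this holds for every $\lambda_0$ and almost every $(A,x_0)$.

Let $s=t/(1-t)$. The equation for $\lambda$ gives $\lambda=\lambda_0-sh(x)/2$. Substituting this into (2) and dividing by $1-t$, we obtain

$$\Psi(x,s)=d(x)+s\big(f(x)-\lambda_0^Th(x)\big)+c(s)\|h(x)\|^2,\qquad c(s)=\frac{s^2}4+s^3.\tag{3}$$

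From now on we identify $\Sigma_{gc}$ with $\{(x,s):s\ge0,\ \nabla_x\Psi(x,s)=0\}$, so that $t\to1$ means $s\to\infty$. Every g.c. point satisfies

$$Dd(x)v+s\,Df(x)v=0\qquad\text{for all }v\in T_x.\tag{4}$$

We call $p$ *regular* if $0$ is a regular value of $\nabla_x\Psi$ on $\{s\geq 0\}$. By Lemma 1, for $C^3$ data this holds for every $(A,\lambda_0)$ and almost every $x_0$. In that case $\Sigma_{gc}$ is a closed one-dimensional submanifold whose only boundary point is $(x_0,0)$. The component of this point is a half-line that leaves every compact set. We call it the *main path*.

**Proposition 3.1**

*(a) Let $(x_k,s_k)\in\Sigma_{gc}$ with $s_k\to\infty$ and $x_k\to\bar x$. If LICQ holds at $\bar x$, then $\bar x$ is a KKT point of $P$.*

*(b) Let $S$ be a solution manifold. For all large $s$ there are local minimizers $x(s)$ of $\Psi(\cdot,s)$ with $\operatorname{dist}(x(s),S)\to0$.*

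*(c) Let $p$ be regular, and parametrize the main path by arc length. Then $\dot s$ has the sign of $\det\nabla_x^2\Psi$.*

**Proof:** (a) Dividing $\nabla_x\Psi=0$ by $c(s_k)$ gives $Dh(\bar x)^Th(\bar x)=0$ in the limit, so $h(\bar x)=0$. Dividing (4) by $s_k$ gives $Df(\bar x)=0$ on $T_{\bar x}$.

(b) This is the argument of [8]. Let $x(s)$ minimize $\Psi(\cdot,s)$ on a small compact neighborhood of $S$. Comparison with a point of $S$ gives $\Psi(x(s),s)/s\le f^*+o(1)$. Hence every accumulation point is feasible and satisfies $f\le f^*$, so it lies in $S$.

(c) The determinant of the Jacobian $D_{(x,s)}\nabla_x\Psi$, bordered by the row $(\dot x^T,\dot s)$, never vanishes. By Cramer's rule, its product with $\dot s$ is $\det\nabla_x^2\Psi$. At the start, $\dot s>0$ and $\nabla_x^2\Psi=2A$. ∎

Our question is whether g.c. points such as those in (b) can be connected.

**Definition 2:** A solution manifold $S$ is *accessible* for $p$ if some connected component of $\Sigma_{gc}$ contains points $(x_k,s_k)$ with $s_k\to\infty$ and $\operatorname{dist}(x_k,S)\to0$.

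The component need not contain the starting point. So accessibility is necessary for the success of any path-following method with finitely many jumps.

**Definition 3:** A point $x$ is *blocked* if LICQ holds at $x$ and there is $v\in T_x$ with $Df(x)v>0$ and $Dd(x)v>0$.

By (4), there is no g.c. point over a blocked point, for any $s$ and $\lambda_0$. A compact set of blocked points stays blocked under $C^1$-small perturbations of $f$, $h$ and $d$.

## 4. TWO ILLUSTRATIVE EXAMPLES

Let $n\ge5$ be odd and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. The first example is the eigenvalue problem

$$(P_1)\qquad\min\ \|x''\|^2\quad\text{s.t. } h(x)=\|x\|^2-1=0.\tag{5}$$

Its KKT points form the circle $S^-=M\cap\{x''=0\}$ of global minimizers and the sphere $S^+=M\cap\{x'=0\}$ of global maximizers. The circle is a nondegenerate solution manifold of codimension $n-2$.

Take $A=I$, as in the experiments of [3], and $x_0'\ne0$. Consider the system

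$$x'=\frac{x_0'}{1+\mu},\qquad x''=\frac{x_0''}{1+\mu+s},\qquad \mu=2c(s)h(x)-s\lambda_0.$$

Along the first two formulas, $h(x)$ decreases from $+\infty$ to $-1$ as $\mu$ runs through $(-1,\infty)$. So for each $s\geq0$ there is exactly one solution with $\mu>-1$, and it is a g.c. point.

Up to a constant, the strictly convex function $y\mapsto d(y)+s\|y''\|^2+\mu h(y)$ is a minorant of $\Psi(\cdot,s)$ that touches it at this point. Hence the main path consists of nondegenerate global minimizers of $\Psi(\cdot,s)$, and it converges to $(x_0'/\|x_0'\|,0)\in S^-$. This is the ideal situation described in [3].

The second example is

$$(P_2)\qquad\min\ \tilde f(x)\quad\text{s.t. } \|x\|^2-1=0,\tag{6}$$

where $\tilde f$ is obtained by applying Theorem 2 below to $P_1$ and $S^-$. The function $\tilde f$ is smooth and equals $\|x''\|^2$ outside a small neighborhood of $S^-$. The KKT points are still the global minimizers $S^-$ and the global maximizers $S^+$. In particular, the negative gradient flow on $M$ approaches $S^-$ from every point outside $S^+$. Nevertheless, we shall see that the main path almost surely ends in $S^+$.

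## 5. MAIN RESULTS

We begin with the positive statement.

**Theorem 1** *A solution manifold $S$ with $\chi(S)\ne0$ is accessible for every parameter.*

**Proof:** Put $\varepsilon=1/s$ and $\nu=\lambda_0-2c(s)h(x)/s$. For $s>0$, the equation $\nabla_x\Psi=0$ is equivalent to

$$H_\varepsilon(x,\nu):=\Big(\varepsilon\nabla d(x)+\nabla f(x)-Dh(x)^T\nu,\ \ h(x)+\frac{2\varepsilon^2}{4+\varepsilon}(\nu-\lambda_0)\Big)=0.\tag{7}$$

The zeros of $H_0$ are the KKT pairs of $P$. Let $\Omega$ be a small neighborhood of the compact set of KKT pairs over $S$. Then $H_\varepsilon$ has no zeros on $\partial\Omega$ for small $\varepsilon\geq0$. By Lemma 2, it is enough to show that $\deg(H_0,\Omega)=\chi(S)$.

For small $\delta>0$, the feasible points near $S$ with $f\le f^*+\delta$ form a compact manifold $M_\delta$. The gradient of $f|_M$ points outwards at its boundary. Perturb $f$ slightly so that its critical points in $M_\delta$ become nondegenerate. At each of them, $\det DH_0$ has the sign of the Hessian determinant of $f|_M$. Therefore $\deg(H_0,\Omega)=\chi(M_\delta)$.

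For $\delta'<\delta$, the gradient flow of the original function shows that $M_{\delta'}\subset M_\delta$ is a homotopy equivalence. Since $\bigcap_\delta M_\delta=S$, the continuity of Čech cohomology gives $\chi(M_\delta)=\chi(S)$. ∎

Now we prove the converse.

**Theorem 2** *Let $S$ be a nondegenerate solution manifold of $P$ with $\chi(S)=0$ and codimension at least two. Let $W$ be a neighborhood of $S$ in $\mathbb R^n$. Then there are a function $\tilde f\in C^\infty(\mathbb R^n)$, equal to $f$ outside $W$, and an open set $\mathcal G$ of pairs $(A,x_0)$ with the following properties.*

*(a) The problem $\tilde P$ defined by $(\tilde f,h)$ has the same KKT points as $P$, with the same objective values, and $S$ is a solution manifold of $\tilde P$.*

*(b) For every $A$ and almost every $x_0$, we have $(A,x_0)\in\mathcal G$.*

*(c) Let $(A,x_0)\in\mathcal G$ and let $\lambda_0$ be arbitrary. For $\tilde P$, there is no g.c. point over $S$, and $S$ has arbitrarily small open neighborhoods whose boundaries consist of blocked points. Consequently, the projection of each component of $\Sigma_{gc}$ to $\mathbb R^n$ has positive distance from $S$.*

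**Proof:** We surround $S$ by infinitely many walls on which $\tilde f$ has zero derivative in the directions normal to $S$, but a nonzero derivative along $S$.

First step: **One wall.** We write $(\theta,\rho)$ for the points of $S\times\mathbb R$, and regard vector fields on $S$ as vector fields on $S\times\mathbb R$.

**Lemma 3** [Wall Lemma]. *Let $X$ be a smooth vector field on $S$ without zeros, and let $I=(a,b)$. There are a diffeomorphism $\Phi$ of $S\times\mathbb R$ with compact support in $S\times I$ and an open set $O$ with*

$$S\times(-\infty,a]\subset O\subset S\times(-\infty,b),$$

*such that $F=\rho\circ\Phi$ satisfies $\partial_\rho F=0$ and $XF>0$ on $\partial O$.*

**Proof of Lemma 3:** Let $E$ be the plane field with oriented basis $(\partial_\rho,X)$. All diffeomorphisms in this proof have compact support in $S\times I$ and preserve $E$ with its orientation. For $F=\rho\circ\Phi$, the complex function

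$$\zeta_F=\partial_\rho F+i\,XF$$

then has no zeros. We call $F$ *admissible* if $\zeta_F$ has a continuous real argument $\Theta_F$ that vanishes outside a compact subset of $S\times I$.

Fix $\rho_*\in I$. It is enough to find an admissible $F$ and a diffeomorphism $\Gamma$ such that

$$\Theta_F\circ\Gamma\ge\pi\quad\text{on } S\times\{\rho_*\}.\tag{8}$$

Indeed, we can then take $O=\Gamma(\{\rho<\rho_*\})\cap\{\Theta_F<\pi/2\}$. By (8), $\Theta_F=\pi/2$ on $\partial O$, which is the assertion.

Cover $S$ by compact sets $K_1,\dots,K_k$, each contained in a flow box of $X$. We claim the following. Given an admissible $F$, a diffeomorphism $\Gamma$, an index $l$ and a number $R>0$, there are an admissible $F'$ and a diffeomorphism $\Gamma'$ with

$$\Theta_{F'}\circ\Gamma'\ \ge\ \Theta_F\circ\Gamma-5\pi+R\,\mathbf 1_{K_l\times\{\rho_*\}}.\tag{9}$$

Starting from $F=\rho$ and $\Gamma=\mathrm{id}$, and applying (9) for $l=1,\dots,k$ with $R=(5k+1)\pi$, we get (8). It remains to prove the claim.

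*Coordinates.* Let $(u,v)$ be coordinates on the flow box of $K_l$, ranging over the product of an interval and a ball, with $X=\partial_u$. The variable $v$ is absent if $\dim S=1$. Put $w=w_1+iw_2=(\rho-\rho_*)+iu$ for $\rho\in I$, and transport the coordinates $(w,v)$ by $\Gamma$. In the resulting chart, $(\partial_{w_1},\partial_{w_2})$ is a positive basis of $E$. The set $K=\Gamma(K_l\times\{\rho_*\})$ is a compact subset of $\{w_1=0\}$.

At a point $y$ of the chart we have $\partial_{w_1}F+i\partial_{w_2}F=B_y\zeta_F$. Here $B_y$ is a real linear map with positive determinant, independent of $F$. Since the chart is contractible, the action of $B_y$ on directions lifts to increasing maps $\hat B_y:\mathbb R\to\mathbb R$ that depend continuously on $y$. They satisfy $\hat B_y(\alpha+\pi)=\hat B_y(\alpha)+\pi$.

Put $\gamma(y)=\hat B_y(0)$. The argument $\hat\Theta_F(y)=\hat B_y(\Theta_F(y))$, measured in the chart, therefore satisfies

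$$|\hat\Theta_F-\Theta_F-\gamma|<\pi\qquad\text{for every admissible }F.\tag{10}$$

*Twists.* Consider a map

$$\tau(w,v)=\big(w_0+e^{-i\beta}(w-w_0),\,v\big),$$

where $\beta\geq0$ is smooth, has compact support in the chart, and depends only on $|w-w_0|$ and $v$. This is a diffeomorphism, and $\beta\circ\tau=\beta$. Its derivative in $w$ is $e^{-i\beta}(\mathrm{Id}+J)$, where $J\xi=-i(w-w_0)\,D_w\beta(\xi)$. Since $\beta$ is radial, $J^2=0$. Thus

$$\nabla_w(F\circ\tau)(y)=(\mathrm{Id}+J^T)\,e^{i\beta(y)}\,\nabla_wF(\tau y).$$

Replace $\beta$ by $\sigma\beta$ and let $\sigma$ run from $0$ to $1$. Following the argument along this isotopy shows that $F\circ\tau$ is admissible. The matrix $\mathrm{Id}+\sigma J^T$ has no negative eigenvalue, so the angle that it contributes never reaches $\pm\pi$. Hence

$$\hat\Theta_{F\circ\tau}(y)>\hat\Theta_F(\tau y)+\beta(y)-\pi.\tag{11}$$

The same estimate holds for a product of twists with disjoint supports, with $\beta$ the sum of their angles.

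*Two layers of twists.* For small $\delta>0$, consider the discs $|w-ij\delta|\le0.9\,\delta$, $j\in\mathbb Z$, that meet the projection of $K$ to the $w$-plane. Discs whose indices have the same parity are disjoint. The concentric discs of radius $0.6\,\delta$ cover the projection of $K$.

On each disc choose a twist whose angle equals $R$ when $w$ lies in the smaller disc and $v$ lies in the projection of $K$. All supports can be kept in one compact subset of the chart, independent of $\delta$. Let $\tau_1$ and $\tau_2$ be the products of the odd and of the even twists, with angles $\beta_1$ and $\beta_2$. Then $\beta_1+\beta_2\ge R$ on $K$. Put

$$F'=F\circ\tau_2\circ\tau_1,\qquad\Gamma'=\tau_1^{-1}\circ\Gamma.$$

Applying (11) twice and then (10) twice, we obtain for every $y$ in the chart

$$\Theta_{F'}(\tau_1^{-1}y)>\Theta_F(\tau_2y)+\gamma(\tau_2y)-\gamma(\tau_1^{-1}y)+\beta_1(y)+\beta_2(y)-4\pi.$$

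The twists move points by less than $2\delta$. By uniform continuity of $\Theta_F$ and $\gamma$, for small $\delta$ the right-hand side is at least $\Theta_F(y)+\beta_1(y)+\beta_2(y)-5\pi$. Outside the chart nothing has changed. This proves (9) and the lemma. ∎

Second step: **The objective function.** Let $\Pi$ and $r$ be the nearest point projections onto $S$ and $M$. Both are smooth near $S$. Define

$$q(x)=f(r(x))-f^*+\|h(x)\|^2.$$

Near $S$, this function is positive off $S$, and it equals $f-f^*$ on $M$.

The fibre of $\Pi|_M$ through $\theta$ is tangent to $N_\theta$, and $q$ has a nondegenerate minimum on it at $\theta$. So we may shrink $W$ to an open set on which LICQ holds, $q$ is smooth and vanishes only on $S$, and

$$(\Pi,q):(M\cap W)\setminus S\to S\times(0,\infty)\quad\text{is a submersion.}\tag{12}$$

Choose $\rho_0>0$ such that $W_0=\{x\in W:q(x)\le\rho_0\}$ is compact, and put $\rho_j=2^{-j}\rho_0$.

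Since $\chi(S)=0$, there are smooth vector fields on $S$ without zeros. Choose a countable set $\mathcal X$ of them that is dense among them in the uniform norm. Let $X_1,X_2,\dots$ be a sequence in which every member of $\mathcal X$ occurs infinitely often.

For $j\geq1$, Lemma 3 applied to $X_j$ and $I_j=(\rho_{j+1},\rho_j)$ gives $F_j$ and $O_j$. Define $F_0$ on $S\times(0,\infty)$ by $F_0=F_j$ on $S\times I_j$ and $F_0=\rho$ elsewhere. This function is smooth, has no critical points, and maps $S\times I_j$ into $I_j$.

Next choose a smooth function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$, $\varphi'>0$ on $(0,\infty)$, $\varphi(\rho)=\rho$ for $\rho\ge\rho_0$, and

$$\|\varphi\circ F_0\|_{C^j(S\times I_j)}\le1/j\qquad(j\geq1).$$

For this it suffices to take $\varphi'$ on $[0,\rho_1]$ as a sum of bump functions with positive coefficients that decrease fast enough. All derivatives of $G=\varphi\circ F_0$ tend to zero as $\rho\to0$. Hence $G$, extended by zero for $\rho\le0$, is smooth.

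Let $\eta$ be a cut-off function with compact support in $W$ and $\eta=1$ near $W_0$. Put

$$\tilde f=f+\eta\,\big(f^*+G(\Pi,q)-f\big).$$

The bracket vanishes at feasible points with $q\ge\rho_0$. Therefore $\tilde f=f^*+G(\Pi,q)$ on all of $M\cap W$. By (12), $\tilde f|_M$ has no critical point in $W\setminus S$, and it exceeds $f^*$ there. On $S$ we have $\tilde f=f^*$ and $D\tilde f=0$. This proves (a).

Third step: **The parameters.** Given $(A,x_0)$, consider the compact set

$$Z=\{\theta\in S: Dd(\theta)=0\text{ on }N_\theta\}.$$

Let $\mathcal G$ be the set of pairs for which some smooth vector field $X$ on $S$ without zeros satisfies $Xd>0$ on $Z$. By compactness of $S$, the set $\mathcal G$ is open, and $X$ can be taken in $\mathcal X$.

Fix $A$. The map $x_0\mapsto\nabla d(\theta)=2A(\theta-x_0)$ is an affine isomorphism. We apply Lemma 1 to the components of $\nabla d(\theta)$ in the bundles over $S$ with fibres $N_\theta$, $T_\theta S$ and $T_\theta$. For almost every $x_0$ this gives, respectively:

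- $Z$ is empty or a submanifold of $S$ of codimension at least two;
- $d|_S$ has finitely many critical points, all nondegenerate;
- none of them lies in $Z$, because $\dim T_\theta>\dim S$.

If $\dim S=1$, then $Z$ is empty and any $X$ will do. If $\dim S\ge2$, then $S\setminus Z$ is connected. So the critical points of $d|_S$ lie in the interior of one embedded closed ball in $S\setminus Z$. On the boundary of this ball, the gradient of $d|_S$ has degree $\chi(S)=0$. We can therefore change the gradient inside the ball into a vector field $X$ without zeros. On $Z$ it is unchanged, so $Xd>0$ there. This proves (b).

Fourth step: **The walls are blocked.** Let $(A,x_0)\in\mathcal G$, and choose $X\in\mathcal X$ with $Xd>0$ on $Z$. The sets

$$U_j=\{x\in W:(\Pi(x),q(x))\in O_j\}$$

are open neighborhoods of $S$ that shrink to $S$. We show that $\partial U_j$ is blocked for all large $j$ with $X_j=X$.

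Otherwise there are unblocked points $x_j\in\partial U_j$ along a sequence of such indices, and we may assume that $x_j\to\theta\in S$. Since $(\Pi(x_j),q(x_j))\in\partial O_j$, Lemma 3 gives

$$D\tilde f(x_j)=\xi_j\circ D\Pi(x_j),\qquad\xi_j(X)>0,\tag{13}$$

for some covector $\xi_j$ on $S$ at $\Pi(x_j)$.

The restrictions of $D\Pi(x_j)$ to $T_{x_j}$ converge to the orthogonal projection of $T_\theta$ onto $T_\theta S$. Hence their kernels converge to $N_\theta$. Also, for large $j$ there are $v_j\in T_{x_j}$ with $D\Pi(x_j)v_j=X(\Pi(x_j))$ and $v_j\to X(\theta)$. By (13), $D\tilde f(x_j)v_j>0$.

As $x_j$ is not blocked and $D\tilde f(x_j)$ does not vanish on $T_{x_j}$, Gordan's alternative gives $s_j\ge0$ with

$$Dd(x_j)+s_jD\tilde f(x_j)=0\quad\text{on }T_{x_j}.$$

By (13), $Dd(x_j)$ vanishes on $T_{x_j}\cap\ker D\Pi(x_j)$, and $Dd(x_j)v_j\le0$. In the limit we get $\theta\in Z$ and $Xd(\theta)\le0$, a contradiction.

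At a g.c. point over $\theta\in S$, equation (4) and $D\tilde f(\theta)=0$ would give $Dd(\theta)=0$ on $T_\theta$. This again contradicts $Xd>0$ on $Z$.

Finally, take a component of $\Sigma_{gc}$ and a point $(x,s)$ in it. Since $x\notin S$, there is a set $U_j$ with blocked boundary such that $x\notin\overline U_j$. The projection of the component is connected and misses $\partial U_j$, so it misses $U_j$. This proves (c). ∎

**Corollary 5.1** *Fix $h$ and a compact connected smooth submanifold $S\subset M$ without boundary, of codimension at least two, on which LICQ holds. The following are equivalent:*

1. *$\chi(S)\ne0$.*
2. *For every smooth $f$ that has $S$ as a solution manifold, $S$ is accessible for every parameter.*
3. *For every such $f$, the parameters for which $S$ is accessible do not form a null set.*

**Proof:** Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is clear. If $\chi(S)=0$, apply Theorem 2 to a function that equals $\operatorname{dist}(\cdot,S)^2$ near $S$. This contradicts 3. ∎

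We can also say where the minimizers of Proposition 3.1(b) lie.

**Corollary 5.2** *For the problem $\tilde P$ of Theorem 2, every $\lambda_0$ and almost every $(A,x_0)$, the set $\Sigma_{gc}$ has infinitely many closed curves over every neighborhood of $S$. Each of them contains at least two points of Type 3.*

**Proof:** We may assume that $(A,x_0)\in\mathcal G$, that $p$ is regular and that the embedding is JJT-regular. Take a small neighborhood $U$ of $S$ with blocked boundary and $x_0\notin\overline U$.

A component with a point over $U$ stays over a compact subset of $\overline U\setminus S$. By Proposition 3.1(a), $s$ is bounded on it. So it is a closed curve, and the points where $s$ is largest and smallest are of Type 3. By Proposition 3.1(b), such components together contain all large values of $s$. Hence there are infinitely many. ∎

Now we return to the second example.

**Theorem 3** *Let $n\ge5$ be odd and consider $P_2$. For every $A$, every $\lambda_0$ and almost every $x_0$, we have $t\to1$ along the main path, and $x$ converges to a global maximizer of $\tilde f$ on $M$.*

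**Proof:** Let $p$ be regular with $(A,x_0)\in\mathcal G$. For large $\|x\|$ we have

$$h(x)\ge\tfrac12\|x\|^2,\qquad\|x\|^2\le Dh(x)x\le3\|x\|^2,\qquad|D\tilde f(x)x|\le3\|x\|^2.\tag{14}$$

Since $c(s)\ge s^2/4$, there are constants $a,C>0$ such that, for large $\|x\|$ and all $s\ge0$,

$$x^T\nabla_x\Psi(x,s)\ge\|x\|^2\big(a-Cs+\tfrac14s^2\|x\|^2\big)>0.$$

So $x$ is bounded on $\Sigma_{gc}$, and $s\to\infty$ along the main path. The accumulation points of $x$ along this path form a nonempty compact connected set $\omega$. LICQ fails only at the origin. By Proposition 3.1(a), $\omega$ is therefore contained in one of the sets $S^-$, $\{0\}$, $S^+$.

Theorem 2(c) excludes $S^-$. If $\omega=\{0\}$, then along the path

$$\nabla^2_x\Psi/c(s)\to\nabla^2(h^2)(0)=-4I.$$

As $n$ is odd, Proposition 3.1(c) gives $\dot s<0$ from some point on. This contradicts $s\to\infty$. Hence $\omega\subset S^+$.

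Near $S^+$ the data are polynomial. The g.c. points $(x,t)$ over a small semialgebraic neighborhood of $S^+$ thus form a semialgebraic set of dimension at most one. Its closure has only finitely many points with $t=1$, see [1, Section 2.8]. So $\omega$ is finite and connected, that is, a single point. ∎

The example is not generic, but it has consequences for generic problems.

**Corollary 5.3** *Let $\mathcal G$ be the set associated with $P_2$, let $\mathcal K\subset\mathcal G\times\mathbb R$ be compact, and let $\varepsilon>0$. Then $P_2$ has a neighborhood in the strong $C^3$ topology with the following property. For every problem in it and every regular $p\in\mathcal K$, we have $t\to1$ along the main path, and every accumulation point of $x$ is feasible, with objective value within $\varepsilon$ of the global maximum.*

**Proof:** For each $p\in\mathcal K$ choose a neighborhood $U$ of $S^-$ with blocked boundary and $x_0\notin\overline U$. Both properties persist under small changes of $p$ and of the problem. By compactness, finitely many such sets $U$ serve for all $p\in\mathcal K$ and all problems near $P_2$.

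For problems close enough to $P_2$, the estimates (14) remain valid. Each KKT point lies in the intersection of the chosen sets $U$, or has a value within $\varepsilon$ of the maximum. LICQ fails at just one point, which is near the origin, and $\nabla^2(h^2)$ is negative definite there. The main path cannot enter the intersection of the sets $U$, and it cannot converge to this point by the parity argument of Theorem 3. Proposition 3.1(a) completes the proof. ∎

For any probability density on the parameters, $\mathcal K$ can be chosen with probability above $1-\varepsilon$. The resulting open set of problems meets every generic set, including that of [3, Theorem 2].

**Remark 1** Probability one is impossible if the problem has a local minimizer $x^*$ with LICQ and the second order sufficient condition. Let $\nu^*$ be its multiplier and take $p=(aI,x^*,\nu^*)$. Then $(x^*,s)\in\Sigma_{gc}$ for all $s$, with Hessian

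$$2aI+s\nabla^2(f-\nu^{*T}h)(x^*)+2c(s)Dh(x^*)^TDh(x^*).$$

By Finsler's lemma, this matrix is positive definite for all $s\ge0$ if $a$ is large. Apply the implicit function theorem to $\nabla_x\Psi$ for $s\in[0,1]$ and to (7) for $\varepsilon\in[0,1]$. It follows that the main path converges to $x^*$ for all nearby parameters.

**Remark 2** In Theorem 2, $C^\infty$ cannot be replaced by real analyticity of the data. For analytic data, the g.c. points $(x,1/s)$ form a semianalytic set. By Proposition 3.1(b), its closure meets $S\times\{0\}$. The curve selection lemma then shows that $S$ is accessible.

**Remark 3** The proof of Theorem 2 uses the embedding only through (4). The same $\tilde f$ therefore works for every other penalty weight $c(s)$. It also works for the embedding $\min\{tf+(1-t)d:\ h(x)=(1-t)h(x_0)\}$.

## 6. CONCLUSIONS

The theorems of [3] describe $\Sigma_{gc}$ locally for $t<1$. We have shown that they cannot be completed, for all smooth problems, by a theorem on reaching a solution. This remains so if finitely many jumps are allowed and success is required only with positive probability. For solution manifolds of codimension at least two, a component leading to the solutions is guaranteed exactly when the Euler characteristic is not zero. When it is zero, a JJT-regular embedding may return a global maximizer with probability one.

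Two questions remain open. We have not treated solution manifolds of codimension one with $\chi=0$. We also do not know whether the main path can miss, for almost every parameter, a degenerate minimizer that is an isolated KKT point. In that case Theorem 1 provides a component leading to the minimizer, but it need not contain the starting point.
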